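\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\DeclareMathOperator*{\lth}{lth}
\begin{document}
\title{An Anomalous Power Law for the Heavy-Traffic Delay of $(k,l)$ Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(k,l)$ fork-join system without cancellation sends every job to $k$ queues and releases it when $l$ of its tasks have been served. The gain from this redundancy is hard to quantify because all queues see the same arrivals. We determine it in heavy traffic, for renewal arrivals and independent, identically distributed service times, both with positive variance and an exponential moment. For $h$ stages in tandem, let $U=h\sum_{i=k-l+1}^k 1/i$. Treating the queues as independent predicts a normalized mean delay proportional to $U$. We prove that it has order $U+U^\kappa$, uniformly in $h,k,l$ if $h=1$ or $l\ge\ln k$, and up to a factor $\mathcal{O}(\ln k)$ otherwise. The exponent depends only on the ratio $\beta$ of the coefficients of variation of inter-arrival and service times, and $1/(1+2\beta^2)\le\kappa<1/(1+\beta^2)$. For M$\mid$M$\mid$1 queues, $k$-fold replication thus divides the heavy-traffic delay by a factor of order $k^\kappa$, where $1/3\le\kappa<0.46$. The proof combines sharp estimates for a Brownian motion above a Brownian wall with an exact concatenation rule that holds for exponential servers and any arrival trace.
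\end{abstract}

\section{Introduction}
Redundancy is a common remedy for slow servers. In a $(k,l)$ fork-join system, a job places one task in each of $k$ queues and is complete when $l$ of them are done. Often the surplus tasks cannot be recalled. Examples are coded packets sent over several paths, and writes that every replica has to apply. All $k$ queues then carry the full load, and redundancy reduces waiting only as far as their backlogs differ. Independent service times drive the backlogs apart, while the common arrivals hold them together.

The case $l=k$ has a long history. The mean delay is known for two M$\mid$M$\mid$1 queues~\cite{nelson}, and for light tails it grows as $\ln k$~\cite{baccelli,rizk}. Heavy-traffic limits for fixed $k$ are used in~\cite{varma}, and the largest waiting time for $k\to\infty$ is analyzed in~\cite{schol}. Treating the queues as independent gives an upper bound on the delay~\cite{nelson,baccelli,wang}, and this bound has the correct order in $k$.

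For $l<k$, much of the literature assumes that surplus tasks are cancelled. It includes bounds on the mean delay~\cite{joshi} and results for heavy tails~\cite{raaijmakers}. Without cancellation, the mean delay is an alternating linear combination of the mean delays of basic fork-join systems~\cite{wangli}. This identity does not reveal its order of magnitude.

Our starting point is the work of Fidler and Jiang~\cite{fidler}, who bound the delay of $(k,l)$ systems without cancellation and of $h$ such systems in tandem. Their end-to-end bound grows as $\mathcal{O}(h\ln(hk))$. For independent stages this was improved to $\mathcal{O}(h\ln k)$ in~\cite{fwj}. The bound of~\cite{fidler} adds an arrival term to a service term, and only the latter decreases with redundancy. A two-server example there indicates that redundancy does little against delays caused by the arrivals. In heavy traffic, the available estimates are therefore far apart. With random arrivals, the bound guarantees at most a constant gain from $k$-fold replication, whereas independent queues would gain a factor $k$. The closest probabilistic work is by Mallein and Mi{\l}o\'s~\cite{mallein}. They show that a Brownian motion stays above a typical, frozen Brownian path up to time $t$ with probability $t^{-\gamma+o(1)}$, where $\gamma>1/2$.

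We show that neither estimate has the right order. For renewal arrivals and iid service times, both random and light-tailed, the heavy-traffic gain is of order $k^\kappa$. The exponent $\kappa\in(0,1)$ depends on the two distributions only through the ratio of their coefficients of variation. The mean delay turns out to be governed by rare arrival paths. Hence $\kappa$ comes from negative moments of the probability studied in~\cite{mallein}, which we estimate up to constant factors. We also show that, for $l\ge\ln k$, a tandem of $h$ stages obeys the same law as a single stage, with a parameter that adds up over the stages. The exponent is characterized and explicitly bounded, but we have no closed form for it. For $h\ge2$ and $l<\ln k$, our upper and lower bounds differ by a factor $\mathcal{O}(\ln k)$.

Sec.~\ref{sec:model} gives the model and the main theorem. Sec.~\ref{sec:single} treats one stage and defines $\kappa$, and Sec.~\ref{sec:multi} treats networks. Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendix.

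\section{$(k,l)$ Fork-Join Networks}
\label{sec:model}
\subsection{System Model}
We use the max-plus model of~\cite{fidler}. Job $n\ge1$ arrives at time $A(n)$ and passes through $h$ stages, each with $k$ first-in first-out servers. Let $S_i^j(\nu,n)$ be the total service time of jobs $\nu,\dots,n$ at server $i$ of stage $j$. We write $\lth_i$ for the $l$th smallest of $k$ values indexed by $i$. With $D^0=A$, the departure times from stage $j$ are
\begin{equation}
D^j(n)=\lth_i\ \max_{\nu\in[1,n]}\{D^{j-1}(\nu)+S_i^j(\nu,n)\}.
\label{eq:model}
\end{equation}
They are nondecreasing in $n$. The sojourn time is $T(n)=D^h(n)-A(n)$.

Unless stated otherwise, we make the following assumptions. The service times are independent and identically distributed (iid) over jobs, servers, and stages, with mean $1$ and variance $\sigma_S^2>0$. The inter-arrival times are iid copies of $(1+\delta)X$, independent of the service times, where $X$ has mean $1$ and variance $\sigma_A^2>0$. Both distributions have a finite moment generating function near zero. The utilization is $1/(1+\delta)$, where $\delta\in(0,1]$, and we put $\beta=\sigma_A/\sigma_S$. The steady-state sojourn time $T$ is the limit in distribution of $T(n)$.

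Let $V$ be the $l$th smallest of $k$ independent unit exponentials. It is a sum of independent exponentials with rates $k-l+1,\dots,k$. We define
\begin{equation*}
u=\E[V]=\sum_{i=k-l+1}^k\frac1i\ \ge\ \frac lk,\qquad U=hu,\qquad
\bar U=\begin{cases}U,&h=1,\\ U+h(\ln k)/k,&h\ge2.\end{cases}
\end{equation*}
The representation of $V$ gives
\begin{equation}
\E[e^{-V/u}]\le\tfrac12,\qquad
\E[e^{\lambda V}]\le e^{2\lambda u}\ \text{ for } 0\le\lambda\le\tfrac{k-l+1}2,\qquad
\Prob[V\le y]\le y/u .
\label{eq:V}
\end{equation}
For the last bound, note that $\ln\Prob[V>y]$ is concave. By Jensen's inequality it is at least $-1$ at $y=u$, and so it is at least $-y/u$ on $[0,u]$.

Positive constants $c,C$ may change from line to line. They depend only on $\beta$ unless we say otherwise, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Performance Bounds}
\begin{theorem}
\label{th:main}
Under the assumptions above, the limit $m(h,k,l)=\lim_{\delta\to0}\delta\,\E[T]/\sigma_S^2$ exists and depends on the two distributions only through $\beta$. There is an exponent $\kappa=\kappa(\beta)$ with
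\begin{equation}
\frac1{1+2\beta^2}\le\kappa<\frac1{1+\beta^2}
\label{eq:kappa}
\end{equation}
such that, for all $h\ge1$ and $1\le l\le k$,
\begin{equation}
c\,(U+U^\kappa)\le m(h,k,l)\le C\,(\bar U+\bar U^\kappa).
\label{eq:main}
\end{equation}
In particular, $m(h,k,l)\asymp U+U^\kappa$ if $h=1$ or $l\ge\ln k$. For every $\delta\in(0,1]$,
\begin{equation}
\frac{\sigma_S^2}{2\delta}\,m(h,k,l)-C'h\ln\frac{2hk}\delta\le\E[T]\le\frac{2\sigma_S^2}{\delta}\,m(h,k,l)+C'h\ln\frac{2hk}\delta,
\label{eq:finite}
\end{equation}
where $C'$ depends only on the two distributions.
\end{theorem}

The normalized heavy-traffic delay of one queue is exponential with mean $(1+\beta^2)/2$. Treating the $hk$ queues as independent copies of it would give $m=(1+\beta^2)U/2$. By~\eqref{eq:main}, this underestimates the delay by a factor of at least $cU^{\kappa-1}$, which diverges as $U\to0$. For $\ln k\le l\le k/2$ we have $U\asymp hl/k$. The delay then grows as $h^\kappa$ over the first $k/l$ stages, and linearly afterwards.

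\paragraph*{M$\mid$M$\mid$1 Servers}
Here $\beta=1$, and Th.~\ref{th:moments} below gives $1/3\le\kappa<0.46$. Consider one stage with $l=1$ and $k=\lceil1/\delta\rceil$ replicas. With independent queues, the mean sojourn time would be at most $2$. By~\eqref{eq:finite}, it is in fact of order $\delta^{\kappa-1}$, which grows faster than $\delta^{-0.54}$ as $\delta\to0$.

\subsection{Brownian Model}
We count jobs backwards from job $n$ and put $Y^j(t)=D^j(n-t)-A(n)+t$ for $t=0,\dots,n-1$. Then $T(n)=Y^h(0)$, and~\eqref{eq:model} becomes
\begin{equation}
Y^0(t)=(1+\delta)R_0(t)-\delta t,\qquad
Y^j(t)=1+\lth_i\max_{t\le t'<n}\{Y^{j-1}(t')+R_i^j(t'+1)-R_i^j(t)\}.
\label{eq:walks}
\end{equation}
Here $R_0$ and the $R_i^j$ are independent centered random walks, with variances $\sigma_A^2$ and $\sigma_S^2$ per step. For fixed walks, $T(n)$ increases with $n$. Its limit $T$ is obtained by dropping the restriction $t'<n$.

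The Brownian counterpart is defined for real $t\ge0$ by
\begin{equation}
\hat Y^0(t)=\beta Z(t)-t,\qquad
\hat Y^j(t)=\lth_i\sup_{t'\ge t}\{\hat Y^{j-1}(t')+B_i^j(t')-B_i^j(t)\},
\label{eq:brownian}
\end{equation}
where $Z$ and the $B_i^j$ are independent standard Brownian motions. From now on, $m=m(h,k,l)$ denotes $\E[\hat Y^h(0)]$.

\begin{lemma}
\label{lem:coupling}
For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and the two distributions, such that
\begin{equation*}
\frac{\sigma_S^2m}{(1+\varepsilon)\delta}-C_\varepsilon h\ln\frac{2hk}\delta\le\E[T]\le\frac{\sigma_S^2m}{(1-\varepsilon)\delta}+C_\varepsilon h\ln\frac{2hk}\delta .
\end{equation*}
\end{lemma}

The lemma identifies the limit in Th.~\ref{th:main} and proves~\eqref{eq:finite}. It remains to prove~\eqref{eq:kappa} and~\eqref{eq:main}.

\section{Single-Stage Systems}
\label{sec:single}
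Given the arrival path $Z$, the $k$ delays at the first stage are iid. Their distribution function is
\begin{equation*}
P(x)=\Prob\Bigl[\sup_{t\ge0}\{\beta Z(t)+B(t)-t\}\le x\Bigm|Z\Bigr],
\end{equation*}
where $B$ is a standard Brownian motion independent of $Z$. The average
\begin{equation}
\E[P(x)]=1-e^{-2x/(1+\beta^2)}
\label{eq:annealed}
\end{equation}
is linear near zero. However, the fastest of $k$ queues is likely to be later than $x$ whenever $P(x)<1/k$. We therefore need the lower tail of $P(x)$.

\begin{theorem}
\label{th:moments}
Let $\beta>0$. There is a continuous, strictly increasing function $\xi$ on $(0,\beta^{-2})$ such that
\begin{equation}
\bigl|\ln\E[P(x)^{-s}]-\xi(s)\ln(1/x)\bigr|\le C(\beta,s_0)
\label{eq:moments}
\end{equation}
for all $x\in(0,1]$ and $0<s\le s_0<\beta^{-2}$. With $\chi=\beta^2(1+s)/(1-s\beta^2)$, it satisfies
\begin{equation}
\sqrt{\tfrac94+1.89\,\chi}-\tfrac12\le\frac{\xi(s)}s\le1+\chi .
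\label{eq:xibounds}
\end{equation}
The equation $\xi(\kappa)=1$ has a unique solution. It satisfies~\eqref{eq:kappa}, and $\kappa<0.46$ if $\beta=1$.
\end{theorem}

This defines $\kappa$. Next, consider the conditional quantile and its mean,
\begin{equation*}
\hat Q(v)=\inf\{x:P(x)\ge1-e^{-v}\},\qquad q(v)=\E[\hat Q(v)].
\end{equation*}

\begin{theorem}
\label{th:quantile}
For $\beta>0$ and all $v>0$, it holds that $q(v)\asymp v+v^\kappa$.
\end{theorem}

The $l$th smallest of the $k$ delays is distributed as $\hat Q(V)$, with $V$ independent of $Z$. Hence $m(1,k,l)=\E[q(V)]$. We bound this from above by Jensen's inequality, and from below by $\Prob[V>u/2]\ge1/2$. The result is
\begin{equation}
m(1,k,l)\asymp u+u^\kappa,
\label{eq:single}
\end{equation}
which is~\eqref{eq:main} for $h=1$.

\section{Multi-Stage Networks}
\label{sec:multi}
For $l<k$ a stage is not max-plus linear, and its departures need not form a renewal process. We use a different structure, which is exact for exponential servers. Since $m$ depends only on $\beta$, we are free to choose such servers.

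\subsection{Concatenation of Exponential Stages}
Feed a fixed nondecreasing sequence $A$ into one server with unit exponential service times. Let $G_A(n,x)$ be the probability that job $n$ departs after time $x$, and let $H_A=-\ln G_A$. The function $H_A(n,\cdot)$ vanishes up to $A(n)$ and then increases continuously and strictly to infinity. For $v\ge0$, let $(Q_vA)(n)$ be the solution $x\ge A(n)$ of $H_A(n,x)=v$. It is nondecreasing in $n$, in $v$, and in $A$. In particular, $Q_vA$ is again an arrival sequence.

\begin{theorem}
\label{th:concat}
Let the service times be iid unit exponentials, and let $A$ be any fixed nondecreasing sequence.
\begin{enumerate}
\item[(a)] For $v,v'\ge0$, we have $G_{Q_vA}=\min\{1,e^vG_A\}$ and $Q_{v'}Q_vA=Q_{v+v'}A$.
\item[(b)] Given the earlier stages, each $V_j(\nu)=H_{D^{j-1}}(\nu,D^j(\nu))$ is distributed as $V$. With $v^-=\sum_{j=1}^h\min_{\nu\le n}V_j(\nu)$ and $v^+=\sum_{j=1}^h\max_{\nu\le n}V_j(\nu)$,
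\begin{equation*}
(Q_{v^-}A)(n)\le D^h(n)\le(Q_{v^+}A)(n).
\end{equation*}
\item[(c)] For all $h,k,l,n$, we have $\Prob[D^h(n)>(Q_{U/2}A)(n)]\ge1/3$.
\end{enumerate}
\end{theorem}

To interpret the theorem, fix $h$ and $n$, and let $k\to\infty$ with $l/k\to p\in(0,1)$. Then $V\to-\ln(1-p)$ in probability. By (b), in this limit $h$ stages that each wait for a fraction $p$ of their servers act exactly like one stage that waits for a fraction $1-(1-p)^h$. This holds for every arrival trace, and it explains why $u$ adds up over the stages.

\subsection{Lower Bound}
Take unit exponential service times, and let $X$ be gamma distributed with variance $\beta^2$. Define
\begin{equation*}
q_\delta(v)=\delta\lim_{n\to\infty}\E[(Q_vA)(n)-A(n)].
\end{equation*}
The expectation is nondecreasing in $n$ and in $v$. Let $T_{k'}$ be the steady-state sojourn time of a single $(k',1)$ stage. By Th.~\ref{th:concat}(b) and Lem.~\ref{lem:coupling}, for every integer $k'\ge1$,
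\begin{equation}
\delta\,\E[T_{k'}]=\int_0^\infty k'e^{-k'v}q_\delta(v)\,\mathrm{d}v\ \longrightarrow\ \int_0^\infty k'e^{-k'v}q(v)\,\mathrm{d}v\qquad(\delta\to0).
\label{eq:laplace}
\end{equation}
Thus all moments of $e^{-v}\in[0,1]$ under the finite measures $e^{-v}q_\delta(v)\mathrm{d}v$ converge. These measures therefore converge weakly to $e^{-v}q(v)\mathrm{d}v$. Integrating over $[v/2,v]$ and using monotonicity gives $\liminf_{\delta\to0}q_\delta(v)\ge q(v/2)$.

For the network, Th.~\ref{th:concat}(c) gives $\delta\,\E[T]\ge q_\delta(U/2)/3$. Hence $m\ge q(U/4)/3$, and Th.~\ref{th:quantile} yields the lower bound in~\eqref{eq:main}.

\subsection{Upper Bound}
By~\eqref{eq:single} we may assume $h\ge2$. We distinguish two ranges.

\paragraph*{Short networks, $\bar U\le1/400$}
In this range $h\le k$ and $l\le k/2$. We use the same exponential model with $\delta=k^{-3}$ and $n=k^{17}$. By~\eqref{eq:finite}, $m\le2\delta\,\E[T]+C/k$.

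First we compare $T$ with $T(n)$. Let $R^*(t)$ be the sum of $\max_{t'\le t}|R(t')|$ over all $hk+1$ walks $R$ in~\eqref{eq:walks}. Split $Y^0$ into its parts on $t<n$ and on $t\ge n$. Applying $\lth_i\max\{a_i,b_i\}\le\max\{\lth_ia_i,\max_ib_i\}$ at each stage gives
\begin{equation*}
T\le\max\Bigl\{T(n),\ h+\sup_{t\ge n}\{2R^*(t+1)-\delta t\}\Bigr\}.
\end{equation*}
Doob's inequality gives $\E[R^*(t)^4]\le Ck^8t^2$. We use $[y-z]^+\le y^4/z^3$ on each block $[2^in,2^{i+1}n)$ and sum over $i\ge0$. This yields
\begin{equation*}
\E[T]\le\E[T(n)]+h+Ck^8/(\delta^3n)=\E[T(n)]+h+C .
\end{equation*}

Next, \eqref{eq:V} with $\lambda=k/4$ gives $\Prob[V>2u+400(\ln k)/k]\le k^{-100}$. Put $v=400\bar U\le1$. By the union bound, $v^+>v$ in Th.~\ref{th:concat}(b) has probability at most $hnk^{-100}\le k^{-82}$. The sojourn time $T(n)$ is at most the sum of all $hkn$ service times, which has $L^2$ norm at most $2k^{19}$. By Cauchy--Schwarz, the event $v^+>v$ contributes at most $1$ to $\E[T(n)]$. Altogether,
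\begin{equation*}
m\le2q_\delta(v)+C/k .
\end{equation*}
Finally, let $k'=\lceil1/v\rceil\le k$, so that $k'v\le2$. The equality in~\eqref{eq:laplace}, followed by~\eqref{eq:finite} and~\eqref{eq:single}, gives
\begin{equation*}
q_\delta(v)\le e^2\delta\,\E[T_{k'}]\le C\,m(1,k',1)+C/k\le Cv^\kappa .
\end{equation*}
Since $1/k\le v\le v^\kappa$, we obtain $m\le C\bar U^\kappa$.

\paragraph*{Long networks, $\bar U>1/400$}
It suffices to show $m\le C(1+\bar U)$. We apply the envelope and moment generating function methods of~\cite{fidler,fwj} to~\eqref{eq:brownian}. The variables
\begin{equation*}
W_i^j(t)=\sup_{t'\ge t}\{B_i^j(t')-B_i^j(t)-(t'-t)/2\}
\end{equation*}
are unit exponentials, so $W^j(t)=\lth_iW_i^j(t)$ is distributed as $V$. We have
\begin{equation*}
\hat Y^j(t)\le W^j(t)+\sup_{t'\ge t}\{\hat Y^{j-1}(t')+(t'-t)/2\}.
\end{equation*}
Let $\bar W^j(n)$ be the supremum of $W^j$ over $[n,n+1]$. Iterating the last inequality gives
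\begin{equation*}
\hat Y^h(0)\le\sup_{t\ge0}\{\beta Z(t)-t/4\}+\Sigma,\qquad
\Sigma=\sup_{0\le n_h\le\dots\le n_1}\Bigl\{\sum_{j=1}^h\bar W^j(n_j)-\frac{n_1}4\Bigr\},
\end{equation*}
where the $n_j$ are integers. The first supremum has mean $2\beta^2$.

Put $k^*=k-l+1$ and $\lambda=k^*/4$. On an interval $[t_0,t_0+k^{-2}]$ we have $W^j(t)\le W^j(t_0)+J$, where
\begin{equation*}
J=\max_i\sup_{t\in[t_0,t_0+k^{-2}]}\{B_i^j(t_0)-B_i^j(t)\}+k^{-2}/2
\end{equation*}
satisfies $\E[e^{2\lambda J}]\le Ck$. Cauchy--Schwarz, \eqref{eq:V}, and a sum over $k^2$ such intervals give $\E[e^{\lambda\bar W^j(n)}]\le Ck^3e^{2\lambda u}$. The stages are independent and $\lambda\ge1/4$, so
\begin{equation*}
\E[e^{\lambda\Sigma}]\le\Bigl(\frac{Ck^3e^{2\lambda u}}{1-e^{-\lambda/4}}\Bigr)^h,\qquad\text{and hence}\qquad
\E[\Sigma]\le2U+\frac{Ch\ln(2k)}{k^*}.
\end{equation*}
If $k^*\ge k/2$, the last term is at most $C\bar U$. Otherwise $u\ge\ln(k/k^*)\ge\ln2$, and $\ln(2k)/k^*\le\ln(2k/k^*)+1\le Cu$. This completes the proof of Th.~\ref{th:main}.

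\section{Conclusions}
\label{sec:conclusions}
For random, light-tailed renewal arrivals and iid service times, a common arrival process changes the power law by which redundancy reduces the heavy-traffic delay. The normalized mean delay has order $U+U^\kappa$ for one stage, and for any number of stages if $l\ge\ln k$. The exponent is strictly below one for every $\beta>0$, and it tends to zero when the variability of the arrivals dominates. Its exact value remains open, as does the removal of the logarithmic gap for $h\ge2$ and $l<\ln k$.

\section{Appendix}

\subsection{Coupling and Concatenation}
\begin{proof}[Proof of Lem.~\ref{lem:coupling}]
In this proof, constants may depend on $\varepsilon$ and the two distributions. By~\cite{kmt}, a centered walk $R$ with variance $\sigma^2$ and an exponential moment can be coupled with a Brownian motion $B$ so that
\begin{equation*}
\Prob\Bigl[\max_{t\le N}|R(t)-\sigma B(t)|>C\ln N+y\Bigr]\le Ce^{-cy}\qquad\text{for all }N\ge1,\ y\ge0 .
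\end{equation*}
By the Gaussian tails of the oscillation of $B$ on unit intervals, the same holds for real $t$ with $R(\lfloor t\rfloor)$ or $R(\lfloor t\rfloor+1)$ in place of $R(t)$.

Couple the $hk+1$ walks independently, and put $\gamma=\varepsilon\delta/(4h+2)$. Let $\Delta$ be the smallest number such that all these errors are at most $\Delta+\gamma t$ for all $t\ge0$. A union bound over the walks and over time blocks of length $1/\gamma$ gives $\E[\Delta]\le C\ln(2hk/\delta)$. Also, $\Delta'=\sup_t\{|R_0(t)|-\varepsilon t/2\}$ has finite mean.

Let $\mathcal{S}_j$ be the map $Y^{j-1}\mapsto Y^j$ in~\eqref{eq:walks} with $n=\infty$, extended to real $t,t'$ by rounding down the arguments of the walks. Let $\hat{\mathcal{S}}_j$ be the map in~\eqref{eq:brownian} with $\sigma_SB_i^j$ in place of $B_i^j$, and let $\iota(t)=t$. Both maps are monotone and commute with the addition of constants. Because $t'\ge t$, both also satisfy $\mathcal{S}(f)+y\iota\le\mathcal{S}(f+y\iota)$ for $y\ge0$. The coupling gives
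\begin{equation*}
\mathcal{S}_j(f)\le\hat{\mathcal{S}}_j(f+2\gamma\iota)+2\Delta+1 .
\end{equation*}
By induction,
\begin{equation*}
\mathcal{S}_h\cdots\mathcal{S}_1(f)\le\hat{\mathcal{S}}_h\cdots\hat{\mathcal{S}}_1(f+2h\gamma\iota)+h(2\Delta+1).
\end{equation*}
The same holds with the two families of maps exchanged. For the inputs,
\begin{equation*}
|Y^0(\lfloor t\rfloor)-\sigma_AZ(t)+\delta t|\le\Delta+\Delta'+1+(\gamma+\varepsilon\delta/2)t .
\end{equation*}
Since $(2h+1)\gamma=\varepsilon\delta/2$, up to an error of $(2h+1)(\Delta+1)+\Delta'$ the delay $T$ lies between the outputs at $t=0$ of the Brownian networks with inputs $\sigma_AZ(t)-(1\pm\varepsilon)\delta t$. By Brownian scaling, these outputs have means $\sigma_S^2m/((1\pm\varepsilon)\delta)$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:concat}]
(a) Put $G_A(0,\cdot)=0$. Conditioning on the service time of job $n$ shows that $G_A(n,\cdot)$ is continuous, equals $1$ for $x\le A(n)$, and satisfies
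\begin{equation*}
\partial_xG_A(n,x)=G_A(n-1,x)-G_A(n,x)\qquad\text{for }x>A(n).
\end{equation*}
These conditions determine $G_A$ by induction on $n$. Let $A'=Q_vA$. The function $\min\{1,e^vG_A\}$ equals $1$ for $x\le A'(n)$. For $x>A'(n)$ it equals $e^vG_A$ at both $n$ and $n-1$, so it solves the same linear equation. It is therefore $G_{A'}$. Thus $H_{A'}=[H_A-v]^+$, which gives $Q_{v'}A'=Q_{v+v'}A$.

(b) Given $D^{j-1}$, the increasing function $H_{D^{j-1}}(\nu,\cdot)$ maps the $k$ task departure times of job $\nu$ to independent unit exponentials. This gives the law of $V_j(\nu)$. On jobs $1,\dots,n$, the sequence $D^j$ lies between $Q_{\min_\nu V_j(\nu)}D^{j-1}$ and $Q_{\max_\nu V_j(\nu)}D^{j-1}$. Now iterate, using monotonicity and (a).

(c) Fix $n$ and $x$. Consider first one stage with input $A$ and output $D$, and put $g=G_A(n,x)$. Take an independent test server with service process $S$, and write $\Prob_S$ for probability over $S$ alone. Define
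\begin{equation*}
H^*=\min_{\nu\le n}H_A(\nu,x-S(\nu,n)),
\end{equation*}
and let $\nu^*$ be the first minimizer. By (a), for $v>0$,
\begin{equation*}
\Prob_S[H^*<v]=G_{Q_vA}(n,x)=\min\{1,e^vg\}.
\end{equation*}
If $H^*<V_1(\nu^*)$, then $D(\nu^*)+S(\nu^*,n)>x$. Hence
\begin{equation*}
G_D(n,x)\ge G':=\Prob_S[H^*<V_1(\nu^*)]\ge g .
\end{equation*}

We compare $G'$ with $G''=\min\{1,e^Vg\}$. For fixed $S$, the variable $V_1(\nu^*)$ is distributed as $V$, so $\E[G']=\E[G'']$. For $z\in(g,1)$ and $v=\ln(z/g)$, we have $G'\le z+\Prob_S[v\le H^*<V_1(\nu^*)]$. With $V$ independent of $S$, this gives
\begin{equation*}
\E[G'-z]^+\le\Prob[v\le H^*<V]=\E[G''-z]^+ .
\end{equation*}
Both variables take values in $[g,1]$, so $G'$ is smaller than $G''$ in convex order. For every convex nonincreasing $\varphi$ it follows that
\begin{equation*}
\E[\varphi(G_D(n,x))]\le\E[\varphi(\min\{1,e^Vg\})].
\end{equation*}

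The right side is again convex and nonincreasing in $g$, so the inequality can be iterated over the stages. With $\varphi=-\ln$ and independent copies $V^{(j)}$ of $V$, we obtain
\begin{equation*}
\E[H_{D^{h-1}}(n,x)]\le\E\bigl[H_A(n,x)-V^{(1)}-\dots-V^{(h-1)}\bigr]^+ .
\end{equation*}
Now let $x=(Q_{U/2}A)(n)$. The event $D^h(n)\le x$ implies $V_h(n)\le H_{D^{h-1}}(n,x)$. By (b), \eqref{eq:V}, and $y^+\le e^{y-1}$,
\begin{equation*}
\Prob[D^h(n)\le x]\le\E[H_{D^{h-1}}(n,x)]/u\le e^{h/2-1}2^{1-h}\le e^{-1/2}<2/3 .\qedhere
\end{equation*}
\end{proof}

\subsection{Gaussian Preliminaries}
We use the following finite-dimensional results. Here $\Phi$ is the standard normal distribution function, and $N$ is a standard Gaussian vector.
\begin{itemize}
\item[(G1)] Let $N'=\rho N+\sqrt{1-\rho^2}N''$, where $N''$ is an independent copy of $N$. If $s>0$ and $p=1-(1+s)\rho^2>0$, then $\E[\Prob[N'\in\mathcal{C}\mid N]^{-s}]\le\Prob[N'\in\mathcal{C}]^{-s/p}$ for measurable $\mathcal{C}$. This is reverse hypercontractivity~\cite{borell}.
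\item[(G2)] Let $Z$ have a law $\mu$ with density $e^{-\varphi}$, where $\nabla^2\varphi\ge\alpha I$ and $\alpha>0$. Then $\operatorname{Var}f(Z)\le\E|\nabla f(Z)|^2/\alpha$~\cite{bl}. For convex $f$, $\E f(Z-\E Z)\le\E f(N/\sqrt\alpha)$~\cite{harge}. The $y$-neighborhood of a set $\mathcal{C}$ has measure at least $\Phi(\Phi^{-1}(\mu(\mathcal{C}))+y\sqrt\alpha)$~\cite{bakry}.
\item[(G3)] Let $f$ be convex. Then $\Phi^{-1}(\Prob[f(N)\le L])$ is concave in $L$~\cite{ehrhard}, so $f(N)$ is distributed as a convex nondecreasing function of one standard normal variable. Further, $s^{-1}\ln\E[e^{sf(N)}]$ is convex in $s>0$ where it is finite~\cite{chen}. (The integrability assumed in~\cite{chen} is removed by approximating $f$ from below with convex Lipschitz functions.)
\item[(G4)] The values of a Brownian motion at finitely many times have a log-supermodular density, also after conditioning on lower bounds for these values. Increasing functions of them are therefore positively correlated (FKG inequality)~\cite{karlin}.
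\end{itemize}

Fix times $\mathcal{T}=\{t_1<\dots<t_d\}\subset(0,\infty)$. For $f,g\in\mathbb{R}^{\mathcal{T}}$, let $\langle f,g\rangle=\int_0^{t_d}f'g'\,\mathrm{d}t$, where vectors are interpolated linearly from the value $0$ at time $0$. With this inner product, Brownian motion is a standard Gaussian vector. For a \emph{wall} $w\in\mathbb{R}^{\mathcal{T}}$, define
\begin{equation*}
\mathcal{F}(w)=-\ln\Prob[B\ge w\text{ on }\mathcal{T}],\qquad b_w=\E[B\mid B\ge w\text{ on }\mathcal{T}].
\end{equation*}
The convexity of $\mathcal{F}$ and the FKG inequality are also used in~\cite{mallein}.

\begin{lemma}
\label{lem:wall}
(i) $\nabla\mathcal{F}(w)=b_w$, $0\le\nabla^2\mathcal{F}\le I$, and $|\nabla\mathcal{F}|^2\le2\mathcal{F}$.

(ii) The function $b_w$ is concave and nondecreasing.

(iii) Let $w\le g$, where $g$ is nonnegative, concave, and nondecreasing on $[0,\infty)$. Given $B\ge w$ on $\mathcal{T}$, the value $B(t)$ at $t\in\mathcal{T}$ is stochastically smaller than $g(t)+\sqrt t\,|N_3|$, where $N_3$ is standard Gaussian in $\mathbb{R}^3$.
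\end{lemma}
\begin{proof}
(i) Differentiation gives $\nabla\mathcal{F}=b_w$ and $\nabla^2\mathcal{F}=I-\operatorname{Cov}(B\mid B\ge w)\le I$. Gaussian measure is log-concave, so $\mathcal{F}$ is convex. Finally, $0\le\mathcal{F}(w-b_w)\le\mathcal{F}(w)-|b_w|^2/2$.

(ii) A vector $f$ is concave and nondecreasing if and only if $\langle f,1_{\{t\}}\rangle\ge0$ for all $t\in\mathcal{T}$. This holds for $b_w$ because $\mathcal{F}$ increases in each coordinate.

(iii) By (G4), conditioning further on $B\ge g$ increases $B$ stochastically. Given $B\ge g$, the vector $B-g$ has the law of $B$ given $B\ge0$, reweighted by $e^{-\langle g,B\rangle}$. This weight is decreasing by the criterion in (ii). So $B-g$ is stochastically smaller than $B$ given $B\ge0$.

By (G4) again, $B$ given $B\ge-\varepsilon$ on $\mathcal{T}$ is stochastically smaller than $B$ given $B\ge-\varepsilon$ on all of $[0,t']$, for $t'\ge t_d$. As $t'\to\infty$, the latter process plus $\varepsilon$ converges to the three-dimensional Bessel process started at $\varepsilon$. Letting $\varepsilon\to0$ proves the claim.
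\end{proof}

If $w\le g$ as in (iii), then (i) and (iii) give, for $y\ge0$ and $t_0\in\mathcal{T}$,
\begin{equation}
\mathcal{F}\bigl(w+y\min\{t/t_0,1\}\bigr)\le\mathcal{F}(w)+\frac y{t_0}\bigl(g(t_0)+\sqrt{3t_0}\bigr)+\frac{y^2}{2t_0}.
\label{eq:shift}
\end{equation}

We pass to continuous time along the grids $\{i2^{-d}:1\le i\le d2^d\}$. For continuous $w$, the value $\mathcal{F}(w)$ increases to the one defined by constraints at all $t>0$. The conditioned laws of $B$, and the tilted laws of $Z$ below, converge in total variation. Lem.~\ref{lem:wall} and (G1)--(G4) are always applied on these grids, with constants that do not depend on $d$, and then the limit is taken.

\subsection{The Exponent}
Let $F(x,\theta)$ be the value of $\mathcal{F}$ at the wall $\beta Z(t)-\theta t-x$, $t>0$. By symmetry of $B$, we have $F(x,1)=-\ln P(x)$. By Brownian scaling, $F(x,\theta)$ is distributed as $F(x\theta,1)$. We write $M_s(x)=\E[P(x)^{-s}]$.

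\begin{proof}[Proof of Th.~\ref{th:moments}]
In this proof, constants may also depend on $s_0$. We follow the scheme of separation and gluing known from Brownian intersection exponents~\cite{lawler}. Negative moments favor high walls, and Step 2 shows that the favored walls still have bounded height at every scale.

\emph{Step 1: upper bound.}
Apply (G1) to $N=Z$ and $N'=(\beta Z+B)/\sqrt{1+\beta^2}$, so that $\rho^2=\beta^2/(1+\beta^2)$ and $1/p=1+\chi$. With~\eqref{eq:annealed}, this gives
\begin{equation}
M_s(x)\le\bigl(1-e^{-2x/(1+\beta^2)}\bigr)^{-s(1+\chi)}<\infty .
\label{eq:hyper}
\end{equation}

\emph{Step 2: the tilted wall.}
Let $\mu$ be the law of $Z$ reweighted by $e^{sF(x,\theta)}$ and normalized. Put
\begin{equation*}
\omega(t)=t^{1/4}+t^{3/4},\qquad\|f\|=\sup_{t>0}|f(t)|/\omega(t),\qquad Z^+(t)=Z(1+t)-Z(1).
\end{equation*}
We claim that there is a constant $K$ such that, for all $x,\theta>0$ and $s\le s_0$,
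\begin{equation}
\E_\mu\bigl[\|Z\|+\|Z^+\|\bigr]\le K .
\label{eq:tight}
\end{equation}

Work on a grid $\mathcal{T}$, and let $w$ be the wall. By Lem.~\ref{lem:wall}(i), $\mu$ satisfies (G2) with $\alpha=1-s_0\beta^2$. Gaussian integration by parts gives
\begin{equation*}
z:=\E_\mu[Z]=s\beta\,\E_\mu[b_w].
\end{equation*}
So $z$ is concave and nondecreasing, with $z(0)=0$. Let $\bar z=\max_{t\in\mathcal{T}}z(t)/\sqrt t$, which is finite. For $\tau\in\mathcal{T}$, define
\begin{equation*}
\Omega_\tau=\max_{t\in\mathcal{T}}\frac{|Z(t)-z(t)|}{\sqrt\tau\,\omega(t/\tau)}.
\end{equation*}
By (G2) and Brownian scaling, $\E_\mu[\Omega_\tau]\le\E\|B\|/\sqrt\alpha\le C$. The wall lies below the concave increasing function $\beta\bar z\sqrt t+\beta\Omega_\tau\sqrt\tau\,\omega(t/\tau)$. Lem.~\ref{lem:wall}(iii) at time $\tau$ therefore gives
\begin{equation*}
z(\tau)\le s\beta\bigl(\beta\bar z+2\beta\,\E_\mu[\Omega_\tau]+\sqrt3\bigr)\sqrt\tau .
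\end{equation*}
Hence $\bar z\le s_0\beta^2\bar z+C$, and so $\bar z\le C$. By concavity, $0\le z(1+t)-z(1)\le z(t)\le\bar z\,\omega(t)$. This bounds the means of $Z$ and $Z^+$ in the norm $\|\cdot\|$. Their fluctuations are bounded by (G2), and~\eqref{eq:tight} follows.

\emph{Step 3: gluing at time one.}
Let $x,\theta\in(0,1]$. Let $P^-(x,\theta)$ be the probability, given $Z$, that $x+\theta t+B(t)\ge\beta Z(t)$ on $(0,1]$. Let $P^+(y,\theta)$ be the probability, given $Z$, that $y+\theta t+B(t)\ge\beta Z^+(t)$ on $(0,\infty)$. Define the independent events
\begin{equation*}
\mathcal{G}^-=\{\textstyle\sup_{t\le1}|Z(t)|\le4K\},\qquad\mathcal{G}^+=\{\|Z^+\|\le4K\}.
\end{equation*}
We claim that, on $\mathcal{G}^-\cap\mathcal{G}^+$,
\begin{equation}
e^{-F(x,\theta)}\asymp P^-(x,1)\,P^+(1,\theta).
\label{eq:glue}
\end{equation}

On this event, the walls in all three probabilities lie below $g=4\beta K(1+\omega)$. By the Markov property, $e^{-F(x,\theta)}$ is the expectation of $P^+(Y,\theta)$ on the event that defines $P^-(x,\theta)$, where $Y=x+\theta+B(1)-\beta Z(1)$. Given that event, (G4) shows that $B(1)\ge1+4\beta K$, and hence $Y\ge1$, with probability at least $c$. Given that $B$ stays above the whole wall, Lem.~\ref{lem:wall}(iii) shows that $Y\le y_0$ with probability at least $1/2$, for a constant $y_0$. Therefore
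\begin{equation*}
c\,P^-(x,\theta)P^+(1,\theta)\le e^{-F(x,\theta)}\le2P^-(x,\theta)P^+(y_0,\theta).
\end{equation*}

By~\eqref{eq:shift} with $t_0=1$ and $y=1-\theta$, we have $P^-(x,\theta)\asymp P^-(x,1)$. Next, choose a dyadic $t_0$ with $4\beta K\omega(t_0)\le1/2$. The event that defines $P^+(1,\theta)$ contains the intersection of the increasing events
\begin{equation*}
\{B\ge-\tfrac12\text{ on }(0,t_0]\}\quad\text{and}\quad
\{y_0+\theta t+B(t)\ge\beta Z^+(t)+y_0\min\{t/t_0,1\}\text{ for all }t>0\}.
\end{equation*}
By (G4) and~\eqref{eq:shift}, $P^+(1,\theta)\ge cP^+(y_0,\theta)$. This proves~\eqref{eq:glue}.

\emph{Step 4: multiplicativity.}
By~\eqref{eq:tight} and Markov's inequality, $\mu(\mathcal{G}^-\cap\mathcal{G}^+)\ge1/2$. With~\eqref{eq:glue} and independence,
\begin{equation*}
M_s(x\theta)\asymp\E[P^-(x,1)^{-s};\mathcal{G}^-]\ \E[P^+(1,\theta)^{-s};\mathcal{G}^+].
\end{equation*}
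Since $Z^+$ is a Brownian motion, the second factor is $\asymp M_s(\theta)$, again by~\eqref{eq:tight}. Taking $\theta=1$ and using $1\le M_s(1)\le C$ shows that the first factor is $\asymp M_s(x)$. Thus $M_s(x\theta)\asymp M_s(x)M_s(\theta)$.

The nondecreasing function $r\mapsto\ln M_s(e^{-r})$ is therefore additive up to a bounded error. Adding or subtracting a constant makes it subadditive or superadditive, so Fekete's lemma gives~\eqref{eq:moments}. The limit $\xi$ is convex, and $\xi(s)/s$ is nondecreasing by H\"older's inequality. The upper bound in~\eqref{eq:xibounds} follows from~\eqref{eq:hyper}.

\emph{Step 5: lower bound.}
Let $x=e^{-r}$, $p'=1+1/s$, and $y>0$. Define
\begin{equation*}
f(t)=\frac{y}{p'\rho}(\sqrt t-x)\qquad\text{on }[x^2,1],
\end{equation*}
and extend $f$ by constants on both sides. Then $\int f'^2\mathrm{d}t=y^2r/(2p'^2\rho^2)$. The variable $\Gamma=\exp(\int f'\mathrm{d}Z-\frac12\int f'^2\mathrm{d}t)$ has mean one. H\"older's inequality, applied to $\Gamma=(\Gamma P(x)^{1/p'})P(x)^{-1/p'}$, gives
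\begin{equation*}
M_s(x)\ge\E[\Gamma^{p'}P(x)]^{-s}.
\end{equation*}
By the Cameron--Martin formula,
\begin{equation*}
\E[\Gamma^{p'}P(x)]=\exp\Bigl(\frac{y^2r}{4\rho^2(1+s)}\Bigr)\,
\Prob\bigl[\sqrt{1+\beta^2}\,\tilde B(t)+p'\beta f(t)\le x+t\text{ for all }t\bigr],
\end{equation*}
where $\tilde B$ is a standard Brownian motion.

On this event, $\tilde B(t)/\sqrt t\le-y+(1+y)x/\sqrt t+\sqrt t$ on $[x^2,1]$. Fix $\varepsilon\in(0,y)$. The stationary Ornstein--Uhlenbeck process $e^{-\tau/2}\tilde B(e^\tau)$ then stays below $-(y-\varepsilon)$ for a time $2r-\mathcal{O}(1)$. As for square-root boundaries in~\cite{breiman}, this is a spectral problem. The generator is $\frac12(\partial_z^2-z\partial_z)$, so the probability is $\mathcal{O}(e^{-r\zeta(y-\varepsilon)})$. Here $\zeta(y)$ is the lowest Dirichlet eigenvalue of $-\partial_z^2+z^2/4-1/2$ on $(y,\infty)$. Consequently,
\begin{equation*}
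\frac{\xi(s)}s\ge\zeta(y-\varepsilon)-\frac{y^2}{4\rho^2(1+s)}=\zeta(y-\varepsilon)-\frac{y^2}4\Bigl(1+\frac1\chi\Bigr).
\end{equation*}

To bound $\zeta(y)$, shift the interval to $(0,\infty)$. For $\vartheta\in(0,1)$, the operator becomes
\begin{equation*}
\frac{y^2}4-\frac12+\Bigl(-\vartheta\,\partial_z^2+\frac{z^2}4\Bigr)+\Bigl(-(1-\vartheta)\,\partial_z^2+\frac{yz}2\Bigr).
\end{equation*}
The two brackets have lowest Dirichlet eigenvalues $\frac32\sqrt\vartheta$ and $a_1(1-\vartheta)^{1/3}(y/2)^{2/3}$, where $-a_1=-2.338\ldots$ is the first zero of the Airy function. Letting $\varepsilon\to0$, we obtain
\begin{equation*}
\frac{\xi(s)}s+\frac12\ge\frac32\sqrt\vartheta+a_1(1-\vartheta)^{1/3}\Bigl(\frac y2\Bigr)^{2/3}-\frac{y^2}{4\chi}.
\end{equation*}
The maximum over $y$ is $\frac32\sqrt\vartheta+2(a_1/3)^{3/2}\sqrt{(1-\vartheta)\chi}$. Its maximum over $\vartheta$ is $\sqrt{9/4+4(a_1/3)^3\chi}$. Since $4(a_1/3)^3>1.89$, this proves~\eqref{eq:xibounds}. In particular $\xi(s)/s\ge1$, so $\xi$ is strictly increasing.

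\emph{Step 6: the root.}
At $s=1/(1+2\beta^2)$, the upper bound in~\eqref{eq:xibounds} gives $\xi(s)\le1$. At $s=1/b$ with $b=1+\beta^2$, we have $\chi=b^2-1$ and
\begin{equation*}
\tfrac94+1.89(b^2-1)-(b+\tfrac12)^2=(b-1)\bigl(0.89(b+1)-1\bigr)>0,
\end{equation*}
so $\xi(s)>1$. Thus $\kappa$ exists, is unique, and satisfies~\eqref{eq:kappa}. For $\beta=1$ and $s=0.46$, we have $1.89\chi=5.11$ and $\xi(s)\ge0.46(\sqrt{7.36}-0.5)>1$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:quantile}]
Define $L$ by $e^{-L}=1-e^{-v}$, and put $F_r=F(e^{-r},1)$. Then
\begin{equation}
q(v)=\int_0^\infty e^{-r}\,\Prob[F_r>L]\,\mathrm{d}r+\int_1^\infty\Prob[F(x,1)>L]\,\mathrm{d}x .
\label{eq:q}
\end{equation}
Steps 1--3 show that $q(v)\asymp e^{-\kappa L}$ for large $L$, that is, for small $v$. Fix $\varepsilon>0$ such that $\mathcal{I}=[\kappa-\varepsilon,\kappa+\varepsilon]\subset(0,\beta^{-2})$. Put $\Lambda_r(s)=\ln M_s(e^{-r})$, and let $\mu_s$ be the law of $Z$ tilted by $e^{sF_r}$.

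\emph{Step 1: curvature of $\xi$.}
By (G2) and Lem.~\ref{lem:wall}(i), for $s\in\mathcal{I}$,
\begin{equation*}
0\le\Lambda_r''(s)=\operatorname{Var}_{\mu_s}F_r\le C\,\E_{\mu_s}[F_r]=C\Lambda_r'(s)\le C(r+1).
\end{equation*}
The last step uses convexity and~\eqref{eq:moments}. Hence $\xi$ is convex and $\xi(s)-Cs^2$ is concave on $\mathcal{I}$. In particular, $a=\xi'(\kappa)$ exists.

By (G3), $\eta(s)=\xi(s)/s$ is convex. By~\eqref{eq:xibounds} and~\eqref{eq:kappa}, $\eta(0+)\le1+\beta^2<1/\kappa=\eta(\kappa)$. Hence $\eta'(\kappa)>0$, and so
\begin{equation*}
\kappa a=1+\kappa^2\eta'(\kappa)>1 .
\end{equation*}
Multiplying the tangent inequality for $\eta$ at $\kappa$ by $s$ gives $\xi(s)\ge1+a(s-\kappa)+\eta'(\kappa)(s-\kappa)^2$. Put $d=L-ar$. With~\eqref{eq:moments}, we conclude for $s\in\mathcal{I}$ that
\begin{equation}
cr(s-\kappa)^2-C\le\Lambda_r(s)-sL-(r-\kappa L)+(s-\kappa)d\le Cr(s-\kappa)^2+C .
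\label{eq:quadratic}
\end{equation}

\emph{Step 2: upper bound.}
Choose $s-\kappa=\varepsilon'd/(L+r)$ with a small constant $\varepsilon'>0$. Then $s\in\mathcal{I}$, and~\eqref{eq:quadratic} gives
\begin{equation*}
I:=sL-\Lambda_r(s)\ge\kappa L-r+\frac{cd^2}{L+r}-C .
\end{equation*}
Chernoff's bound gives $\Prob[F_r>L]\le e^{-I}$. Thus the range $|d|>L^{2/3}$ contributes at most $Ce^{-\kappa L}$ to the first integral in~\eqref{eq:q}.

For $|d|\le L^{2/3}$ and large $L$, we have $I\ge cL$ because $\kappa a>1$. In this range we sharpen Chernoff's bound with Ehrhard's inequality, in the spirit of~\cite{valettas}. By (G3), $F_r$ is distributed as $f(N)$, where $N$ is standard normal and $f$ is convex and nondecreasing. If $\Prob[F_r>L]$ is positive, write it as $1-\Phi(y)$. Then $y>0$ by Chernoff's bound, and $f(y)\ge L$. With a subgradient $f'$ of $f$ at $y$,
\begin{equation*}
e^{\Lambda_r(s)}\ge\E\bigl[e^{s(L+f'(N-y))}\bigr]=e^{sL-sf'y+s^2f'^2/2}\ge e^{sL-y^2/2}.
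\end{equation*}
Hence $y\ge\sqrt{2I}$ and $\Prob[F_r>L]\le e^{-I}/\sqrt I$. In this range, therefore,
\begin{equation*}
e^{-r}\,\Prob[F_r>L]\le Ce^{-\kappa L}L^{-1/2}e^{-cd^2/L},
\end{equation*}
and the integral over $r$ is at most $Ce^{-\kappa L}$.

For $x\ge1$ and $L\ge\ln2$, Chernoff's bound and~\eqref{eq:annealed} give
\begin{equation*}
\Prob[F(x,1)>L]\le\min\bigl\{M_{\kappa+\varepsilon}(1)e^{-(\kappa+\varepsilon)L},\ 2e^{-2x/(1+\beta^2)}\bigr\}\le Ce^{-\kappa L-cx}.
\end{equation*}
So the second integral in~\eqref{eq:q} is also at most $Ce^{-\kappa L}$.

\emph{Step 3: lower bound.}
Let $|d|\le\sqrt L$ with $L$ large, so that $r\asymp L$. By~\eqref{eq:quadratic},
\begin{align*}
\mu_{\kappa+\varepsilon}(F_r\le L)&\le e^{\varepsilon L+\Lambda_r(\kappa)-\Lambda_r(\kappa+\varepsilon)}\le Ce^{\varepsilon|d|-c\varepsilon^2r}<\tfrac12,\\
\mu_{\kappa-\varepsilon}(F_r>L)&\le e^{-\varepsilon L+\Lambda_r(\kappa)-\Lambda_r(\kappa-\varepsilon)}\le Ce^{\varepsilon|d|-c\varepsilon^2r}<\tfrac12 .
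\end{align*}
By continuity, there is an $s\in\mathcal{I}$ with $\mu_s(F_r\le L)=1/2$. Lem.~\ref{lem:wall}(i) shows that $\sqrt{F_r}$ is $\beta$-Lipschitz in $Z$. The isoperimetric inequality in (G2) then gives $\mu_s(L<F_r\le L+1)\ge cL^{-1/2}$. Undoing the tilt and using~\eqref{eq:quadratic},
\begin{equation*}
\Prob[F_r>L]\ge cL^{-1/2}e^{\Lambda_r(s)-sL}\ge cL^{-1/2}e^{r-\kappa L-Cd^2/r}\ge cL^{-1/2}e^{r-\kappa L}.
\end{equation*}
These values of $r$ fill an interval of length $2\sqrt L/a$. Hence~\eqref{eq:q} gives $q(v)\ge ce^{-\kappa L}$.

\emph{Step 4: the remaining $v$.}
By Markov's inequality and~\eqref{eq:annealed}, $\Prob[\hat Q(v)>x]\le e^{v-2x/(1+\beta^2)}$, so $q(v)\le C(1+v)$. For each fixed $t$, we also have
\begin{equation*}
\hat Q(v)\ge\beta Z(t)-t+\sqrt t\,\Phi^{-1}(1-e^{-v}).
\end{equation*}
Taking expectations and maximizing over $t$ gives $q(v)\ge\Phi^{-1}(1-e^{-v})^2/4\ge cv$ for large $v$. Intermediate values of $v$ are covered by the monotonicity of $q$.
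\end{proof}

\end{document}
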